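# Geometry-Agnostic Computation of Pure Nash Equilibria in Monotone Riemannian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian gradient descent solves geodesically *strongly* monotone games at a rate that does not depend on curvature. We show that a curvature-free rate is possible without strong monotonicity. Consider a general-sum, geodesically monotone, $\ell$-smooth game on complete manifolds without boundary, with an equilibrium within distance $D$ of the initial profile. We give a randomized algorithm that finds a pure profile with expected gradient norm at most $\epsilon$ using $\tilde O((\ell D/\epsilon)^8)$ gradient evaluations. Its only geometric operations are exponential maps and one Fréchet mean per player. The bound is independent of the curvature, the dimension and the number of players. The key result is a purification inequality, which implies that every Fréchet mean of a compactly supported mixed equilibrium is a pure equilibrium. It follows that a smooth monotone game on such manifolds has an equilibrium exactly when its gradient flow has a bounded trajectory. The game structure is essential: for general monotone vector fields, with the manifold accessed through geometric oracles, the number of calls needed is exponential in the dimension.

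## 1 Introduction

Many learning problems are solved by computing a Nash equilibrium, and the actions often lie on a manifold. Covariance matrices in robust estimation and subspaces in principal component analysis are typical examples. The usual condition for tractability is monotonicity of the vector field $F$ formed by the players' gradients. It covers convex minimization, convex-concave min-max problems and many general-sum games. In Euclidean space it yields a profile with $\|F\|=O(1/T)$ after $T$ gradient evaluations [Yoon and Ryu, 2021].

Most Riemannian analyses compare geodesic triangles with flat ones, so their stepsizes and rates involve curvature bounds. Cai et al. [2023] showed that this is unnecessary under strong monotonicity. Riemannian gradient descent (RGD) then converges linearly on every complete manifold, at a rate determined by the condition number alone. They call such a guarantee *geometry-agnostic*, and they ask whether one exists for games that are merely monotone.

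There are two standard ways to dispense with strong monotonicity, and both meet a geometric obstacle. The first is to regularize with a squared distance, which need not be convex. The second is to average, and averaging can turn solutions into non-solutions. For example, the rotation field of the sphere is monotone and vanishes at the two poles, but it is largest at their midpoints.

We show that a geometry-agnostic rate exists nevertheless. It relies on two properties that games have and general monotone fields lack. Each player's part of $F$ is the gradient of a convex function, and the players can randomize independently.

**Related works.** Zhang et al. [2023] and Jordan et al. [2022] proved curvature-dependent rates for Riemannian min-max problems. Hu et al. [2024] obtained an $O(1/\sqrt T)$ last-iterate rate for monotone vector fields. Their result needs two-sided curvature bounds and, in positive curvature, a restriction on the initial distance. For zero-sum games on Hadamard manifolds, Roux et al. [2025] reduced the curvature dependence of the gradient complexity to a logarithm. These rates are faster than ours where they apply, but none covers general-sum games on arbitrary complete manifolds. Existence of equilibria has been proved on Hadamard manifolds [Kristály, 2014], under unique geodesics [Zhang et al., 2023], and under strong monotonicity [Cai et al., 2023].

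Several of our ingredients have known antecedents. Particle representations of mixed strategies are used by Domingo-Enrich et al. [2020]. Conger et al. [2025, Proposition 1.5] show in Euclidean space that monotonicity passes to the mean-field dynamics. Our restarts are a version of the anchoring of Halpern [1967]. The purification proof builds on the test-point argument of Minty [1962], and the existence proof uses asymptotic centers in the spirit of Edelstein [1972].

**Contributions.** The first three results concern smooth monotone games on complete manifolds without boundary. They assume neither a curvature bound nor unique geodesics.

1. We prove a purification inequality with an absolute constant (Theorem 3.3). It controls $F$ at the Fréchet mean of independent mixed strategies.
2. We prove that a pure equilibrium exists if and only if the gradient flow has a bounded trajectory (Theorem 3.6).
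3. When an equilibrium exists, we compute a pure approximate one with a population version of RGD (Theorem 4.5). With a budget of $T$ evaluations, the profile read from the last state has expected gradient norm $\tilde O(\ell D\,T^{-1/16})$. A random stopping time improves this to $\tilde O(\ell D\,T^{-1/8})$.
4. We prove that no dimension-free bound holds for monotone vector fields when the geometry is accessed through oracles, even if these include Fréchet means (Theorem 4.7).

The third result answers the question of Cai et al. for the profile that the algorithm returns. We do not claim that the profiles at which it queries gradients converge. We treat the final Fréchet mean as a primitive operation. It requires no information about the game, but on a general manifold it is a nonconvex problem.

**Organization.** Section 2 collects geometric facts. Section 3 proves the purification and existence theorems. Section 4 contains the algorithm and the lower bound, and Section 5 concludes. The lemmas of Section 2 are proved in Appendix A.

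## 2 Preliminaries

All manifolds are finite-dimensional, connected, complete and without boundary. We write $d$ for the distance, $\mathrm{Exp}$ for the exponential map and $\nabla$ for the Levi-Civita connection. Geodesic segments are parametrized on $[0,1]$. In a product manifold, geodesics and parallel transport act factor by factor. They are unchanged if the metric of each factor is multiplied by a positive constant.

A smooth vector field $A$ is *monotone* if $\langle\nabla_vA,v\rangle\ge0$ for all $v$. It is *$L$-Lipschitz* if $\|\nabla_vA\|\le L\|v\|$ for all $v$. Let $\Gamma$ denote parallel transport back along a geodesic from $x$ to $y$ with initial velocity $v$. The two conditions are equivalent to requiring, for every geodesic,
$$\langle\Gamma A(y)-A(x),v\rangle\ge0,\qquad \|\Gamma A(y)-A(x)\|\le L\|v\|.$$

**Lemma 2.1.** *Let $A$ be monotone and $L$-Lipschitz. The flow $\varphi_t$ of $-A$ exists for all $t\ge0$ and is nonexpansive, and $\|A(\varphi_tx)\|$ is nonincreasing in $t$. Moreover,*
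$$d\big(\mathrm{Exp}_x(-\eta A(x)),\varphi_\eta x\big)\le\tfrac12L\eta^2\|A(x)\|.$$

**Lemma 2.2.** *Let $f$ be smooth with $0\preceq\mathrm{Hess}f\preceq\ell I$. Take a geodesic from $x$ to $y$ with initial velocity $v$, and put $g=\mathrm{grad}f(x)$.*

*(a) We have $\|\Gamma\,\mathrm{grad}f(y)-g\|^2\le\ell\,\langle\Gamma\,\mathrm{grad}f(y)-g,v\rangle$.*

*(b) If the geodesic is minimizing, $0<\eta\le1/\ell$ and $0<\beta<1$, then*
$$d^2(\mathrm{Exp}_x(-\eta g),y)\le\|v\|^2+2\eta\langle g,v\rangle+2\eta\ell\beta\|v\|^2+\frac{2\eta^2}{\beta}\|g\|^2.$$

A *Fréchet mean* of a bounded random point $X$ is a minimizer of $z\mapsto\mathbb E\,d^2(z,X)$. One always exists, but it need not be unique. We use the standard first-order condition.

**Lemma 2.3.** *Let $m$ be a Fréchet mean of $X$. Let $V\in T_m\mathcal M$ be the initial velocity of a minimizing geodesic from $m$ to $X$, chosen as a measurable function of $X$. Then $\mathbb EV=0$.*

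## 3 Purification in Geodesically Monotone Games

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal M_i$ and has a smooth loss $L_i$ on $\mathcal M=\prod_i\mathcal M_i$. We write $F_i=\mathrm{grad}_{x_i}L_i$ and $F=(F_1,\dots,F_N)$. The following assumption is in force throughout this section.

**Assumption 3.1.** The game is geodesically monotone and $\ell$-smooth. That is, $F$ is monotone and $\ell$-Lipschitz, with $\ell>0$.

Restricting to directions in which only player $i$ moves shows that the Hessian of $L_i(\cdot,x_{-i})$ lies between $0$ and $\ell I$. Hence $x$ is a Nash equilibrium exactly when $F(x)=0$. As in Cai et al. [2023], we measure approximate equilibria by $\|F(x)\|$. By convexity, a deviation of length $R$ gains player $i$ at most $R\|F_i(x)\|$.

### 3.1 The purification inequality

Fix $m\in\mathcal M$. For $v\in T_m\mathcal M$, let $G(v)\in T_m\mathcal M$ be the vector $F(\mathrm{Exp}_mv)$ transported back along $t\mapsto\mathrm{Exp}_m(tv)$. Let $V=(V_1,\dots,V_N)$ have **independent**, bounded, mean-zero components $V_i\in T_{m_i}\mathcal M_i$. We call $t\mapsto\mathrm{Exp}_{m_i}(tV_i)$ the *ray* of player $i$.

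We will compare $F(m)$ with $\mathbb EG(V)$ by sliding the players along their rays. For $a\in[0,1]^N$, write $aV=(a_iV_i)_i$ and define
$$u(a)=\mathbb E\,G(aV),\qquad Q_i(a)=\mathbb E\langle G_i(aV),V_i\rangle .$$

Convexity of $L_i$ along the ray of player $i$ gives
$$\langle G_i(aV),V_i\rangle\ge\big\langle F_i\big(m_i,\mathrm{Exp}_m(aV)_{-i}\big),V_i\big\rangle.$$
The right side has mean zero by independence. Also, sliding from $\mathrm{Exp}_m(bV)$ to $\mathrm{Exp}_m(aV)$ along the rays traces a geodesic of $\mathcal M$. These two facts give
$$Q_i(a)\ge0,\qquad (a-b)\cdot\big(Q(a)-Q(b)\big)\ge0.\tag{1}$$

The next lemma treats separately the players who stay and a single player who moves.

**Lemma 3.2.** *Let $a,b\in[0,1]^N$ with $b\le a$ coordinatewise.*

*(a) If $a_j=b_j$ for all $j$ in a set $J$, then $\|u_J(a)-u_J(b)\|^2\le4\ell\,(a-b)\cdot Q(a)$.*

*(b) If $a$ and $b$ differ only in coordinate $j$, then $\|u_j(a)-u_j(b)\|^2\le\ell\,(a_j-b_j)Q_j(a)$.*

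*Proof.* (a) Put $X=\mathrm{Exp}_m(aV)$ and $Y=\mathrm{Exp}_m(bV)$, so that $X_J=Y_J$. Fix a deterministic vector $\xi=(\xi_j)_{j\in J}$ with $\xi_j\in T_{m_j}\mathcal M_j$.

Define a test profile $Z$ as follows. For $i\notin J$, let $Z_i=Y_i$. For $j\in J$, transport $\xi_j$ along the ray to $Y_j$, and let $Z_j$ be the exponential of the resulting vector. Let $\tilde G\in T_m\mathcal M$ be $F(Z)$ transported back to $Y$ along these geodesics, and then to $m$ along the rays. The Lipschitz property gives
$$\|\tilde G-G(bV)\|\le\ell\|\xi\|.$$

The profiles $X$ and $Z$ are joined by a single geodesic of $\mathcal M$. Along it, the players in $J$ follow the transported vectors $\xi_j$ and the others slide down their rays. Monotonicity along this geodesic reads
$$\langle\tilde G_J-G_J(aV),\xi\rangle-\sum_{i\notin J}(a_i-b_i)\langle\tilde G_i-G_i(aV),V_i\rangle\ge0.$$

For $i\notin J$, the profile $Z_{-i}$ is independent of $V_i$. Convexity along the ray of player $i$ therefore gives
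$$\mathbb E\langle\tilde G_i,V_i\rangle\ge\mathbb E\langle F_i(m_i,Z_{-i}),V_i\rangle=0.$$
Taking expectations in the monotonicity inequality and using $a_i\ge b_i$, we obtain
$$\langle u_J(b)-u_J(a),\xi\rangle+\ell\|\xi\|^2+(a-b)\cdot Q(a)\ge0.$$
The choice $\xi=(u_J(a)-u_J(b))/(2\ell)$ proves (a).

(b) Apply Lemma 2.2(a) to $L_j$ along the ray of player $j$, with the other players fixed. Jensen's inequality then gives
$$\|u_j(a)-u_j(b)\|^2\le\ell(a_j-b_j)\big(Q_j(a)-Q_j(b)\big),$$
and $Q_j(b)\ge0$ by (1). ∎

Moving the players one at a time would lose a factor depending on $N$. We avoid this by moving a random half of them first, and by shrinking the rays in dyadic steps.

**Theorem 3.3.** *Under Assumption 3.1, let $V\in T_m\mathcal M$ have independent, bounded, mean-zero components, and put $q=\mathbb E\langle G(V),V\rangle$. Then $q\ge0$ and*
$$\|F(m)-\mathbb E\,G(V)\|\le25\sqrt{\ell q}.$$

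*Proof.* Let $\mathbf 1$ be the all-ones vector. Then $q=\sum_iQ_i(\mathbf 1)\ge0$. Fix an integer $k\ge0$ and put
$$b=(1-2^{-k})\mathbf 1,\qquad a=(1-2^{-k-1})\mathbf 1.$$
If $b\le c\le a$, then $a-b\le\mathbf 1-c\le2^{-k}\mathbf 1$. So (1) gives
$$(a-b)\cdot Q(c)\le(\mathbf 1-c)\cdot Q(c)\le(\mathbf 1-c)\cdot Q(\mathbf 1)\le2^{-k}q.\tag{2}$$

For a set $H$ of players, let $c^H$ equal $b$ on $H$ and $a$ elsewhere. Put $\delta=2^{-k}\ell q$. Lemma 3.2, inequality (2) and $Q\ge0$ show that, for every $H$,
$$\begin{aligned}
\sum_{j\notin H}\|u_j(a)-u_j(c^H)\|^2&\le4\delta,\\
\sum_{j\notin H}\|u_j(c^H)-u_j(c^{H\cup\{j\}})\|^2&\le\delta,\\
\sum_{j\in H}\|u_j(c^H)-u_j(b)\|^2&\le4\delta.
\end{aligned}\tag{3}$$
The first and third lines use part (a) of the lemma, and the second uses part (b).

Now let $H$ be a uniformly random subset of the players. The law of $H\cup\{j\}$ given $j\notin H$ is the law of $H$ given $j\in H$. Hence
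$$\begin{aligned}
u_j(a)-u_j(b)={}&\mathbb E\big[u_j(a)-u_j(c^H)\mid j\notin H\big]\\
&+\mathbb E\big[u_j(c^H)-u_j(c^{H\cup\{j\}})\mid j\notin H\big]\\
&+\mathbb E\big[u_j(c^H)-u_j(b)\mid j\in H\big].
\end{aligned}$$
For an event $E$ of probability $1/2$ and a random vector $U$, we have $\|\mathbb E[U\mid E]\|^2\le2\,\mathbb E[1_E\|U\|^2]$. By (3), the three terms, viewed as vectors indexed by $j$, have squared norms at most $8\delta$, $2\delta$ and $8\delta$. Thus
$$\|u(a)-u(b)\|\le5\sqrt2\cdot2^{-k/2}\sqrt{\ell q}.$$

Sum over $k\ge0$. The function $u$ is continuous, $u(0)=F(m)$ and $u(\mathbf 1)=\mathbb EG(V)$. Since $5\sqrt2/(1-2^{-1/2})<25$, the claim follows. ∎

**Remark 3.4.** In Euclidean space, Minty's argument gives this inequality with constant $2$ for any monotone Lipschitz operator. On manifolds it is false for general monotone fields. Take the rotation field of the unit sphere $S^2$, a point $m$ on the equator, and $V$ leading to each pole with probability $1/2$. Then $G(V)=0$ and $q=0$, but $\|F(m)\|=1$.

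### 3.2 Mixed and pure equilibria

A *mixed profile* $\nu$ is the law of a bounded random profile $X$ with independent components. The expected loss of player $i$ is $h_i=\mathbb E\,L_i(\cdot,X_{-i})$. Its Hessian lies between $0$ and $\ell I$. Define the *residual* and the *variance* of $\nu$ by
$$r(\nu)^2=\sum_i\mathbb E\|\mathrm{grad}\,h_i(X_i)\|^2,\qquad W(\nu)=\min_{m\in\mathcal M}\mathbb E\,d^2(X,m).$$
By convexity, $\nu$ is a mixed Nash equilibrium exactly when $r(\nu)=0$. A Fréchet mean of $X$ consists of one Fréchet mean for each player.

**Corollary 3.5.** *Let $m$ be any Fréchet mean of a mixed profile $\nu$. Choose $V_i$ for each player as in Lemma 2.3, and let $q=\mathbb E\langle G(V),V\rangle$. Then*
$$\|F(m)\|\le r(\nu)+25\sqrt{\ell q},\qquad q\le r(\nu)\sqrt{W(\nu)}.$$
*In particular, every Fréchet mean of a compactly supported mixed Nash equilibrium is a pure Nash equilibrium.*

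*Proof.* By independence, $\mathbb E[G_i(V)\mid X_i]$ is $\mathrm{grad}\,h_i(X_i)$ transported to $m_i$. Jensen's inequality gives $\|\mathbb EG(V)\|\le r(\nu)$, and the Cauchy–Schwarz inequality gives the bound on $q$. Now apply Theorem 3.3. ∎

**Theorem 3.6.** *Under Assumption 3.1, the following are equivalent:*

1. *The game has a pure Nash equilibrium.*
2. *Some forward trajectory of $\dot x=-F(x)$ is bounded.*
3. *The game has a compactly supported mixed Nash equilibrium.*

*Proof.* Statement 1 trivially implies 2, and 3 implies 1 by Corollary 3.5.

Assume 2. The closure of the trajectory is compact and forward invariant. By the Krylov–Bogolyubov theorem, it carries a probability measure $\pi$ that is invariant under the flow $\varphi_t$. Put $U(z)=\int d^2(z,y)\,d\pi(y)$. By Lemma 2.1,
$$U(\varphi_tz)=\int d^2(\varphi_tz,\varphi_ty)\,d\pi(y)\le U(z).$$
The function $U$ is a sum of continuous coercive functions of the individual actions. Its set of minimizers is therefore a nonempty compact product $K=\prod_iK_i$, and $\varphi_tK\subseteq K$.

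Every game with compact metric action sets and continuous losses has a mixed equilibrium [Glicksberg, 1952]. Let $\nu$ be one for the game restricted to $K$. Each $x_i$ in the support of $\nu_i$ minimizes $h_i$ over $K_i$.

For $y_{-i}\in K_{-i}$, the $i$th component of $\varphi_t(x_i,y_{-i})$ stays in $K_i$ and has initial velocity $-F_i(x_i,y_{-i})$. Hence
$$\langle\mathrm{grad}\,h_i(x_i),F_i(x_i,y_{-i})\rangle\le0.$$
Integrating over $y_{-i}\sim\nu_{-i}$ gives $\|\mathrm{grad}\,h_i(x_i)\|^2\le0$. So $r(\nu)=0$, which is statement 3. ∎

Under strong monotonicity, trajectories have finite length, so Theorem 3.6 contains the existence result of Cai et al. [2023]. For general monotone fields a bounded trajectory does not force a zero, as the unit field on a circle shows.

## 4 Geometry-Agnostic Convergence Rates

### 4.1 Population Riemannian gradient descent

**Assumption 4.1.** Assumption 3.1 holds with known $\ell$. There is a Nash equilibrium $x^\star$ with $d(o,x^\star)\le D$, where $o$ is the initial profile. The value of $D$ need not be known.

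Each player keeps a queue of $n$ actions and runs RGD on them against randomly matched actions of the opponents. In Phase I, the oldest action is periodically discarded and the initial action is reinserted. This takes the place of regularization and makes the residual $r$ small. Phase II, stopped at a random time, improves the bound on $q$.

> **Algorithm 1: Population RGD**
>
> **Input:** a profile $o$, an integer $n\ge2$, and a stopping index $\tau\in\{0,\dots,n^3-1\}$.
>
> **Initialize:** $\eta=1/(16\ell n^2)$, and $x_i^k=o_i$ for all players $i$ and all $k=1,\dots,n$.
>
> **A step with weights $(w_k)$:**
> 1. Each player independently draws a uniform $s_i\in\mathbb Z_n$.
> 2. For $j=1,\dots,n$, the profile $(x_i^{j+s_i})_i$ is played, with indices modulo $n$. Player $i$ records its own gradient as $g_i^{j+s_i}$.
> 3. Set $x_i^k\leftarrow\mathrm{Exp}_{x_i^k}(-\eta g_i^k/w_k)$ for all $i$ and $k$.
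>
> **Phase I:** Run $n\lceil\log_2n\rceil$ epochs. An epoch consists of $n^2$ steps with $w_k=2^{-(k-1)/n}$, followed by the shift $(x_i^1,\dots,x_i^n)\leftarrow(o_i,x_i^1,\dots,x_i^{n-1})$ for every $i$.
>
> **Phase II:** Run $\tau$ steps with $w_k=1$.
>
> **Return:** $\hat x$, where $\hat x_i$ is a Fréchet mean of $x_i^1,\dots,x_i^n$.

We view the state as a point $\mathbf x=(x^1,\dots,x^n)\in\mathcal M^n$ and put $\mathbf x^\star=(x^\star,\dots,x^\star)$. Weights $w_k\in[\frac12,1]$ define a Riemannian metric
$$\|\mathbf v\|_w^2=\frac1n\sum_kw_k\|v^k\|^2,$$
with distance $d_w$. The subscript $1$ refers to unit weights, so $d_w^2\le d_1^2\le2d_w^2$. We identify $\mathbf x$ with the mixed profile in which each player draws uniformly from its own queue.

For a fixed draw $s$, the recorded gradients form a vector field $F^s$ on $\mathcal M^n$. After relabeling the factors, $F^s$ consists of $n$ copies of $F$. It is therefore monotone and $\ell$-Lipschitz for $d_1$, and it vanishes at $\mathbf x^\star$. The same holds for its mean $\bar F=\mathbb E_sF^s$. The opponents of any given action are independent and uniform, so
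$$\bar F_i^k(\mathbf x)=\mathrm{grad}\,h_i(x_i^k),\qquad r(\mathbf x)=\|\bar F(\mathbf x)\|_1 .$$

Let $A^s$ and $\bar A$ be obtained from $F^s$ and $\bar F$ by dividing the $k$th component by $w_k$. Then
$$\langle\nabla_{\mathbf v}A^s,\mathbf v\rangle_w=\langle\nabla_{\mathbf v}F^s,\mathbf v\rangle_1\ge0,\qquad\|\nabla_{\mathbf v}A^s\|_w^2\le2\ell^2\|\mathbf v\|_1^2\le4\ell^2\|\mathbf v\|_w^2.$$
So these fields are monotone and $L$-Lipschitz for $d_w$, where
$$L=2\ell,\qquad L\eta=\frac1{8n^2}.$$
We also have $r\le\|\bar A\|_w$. A step of the algorithm is an RGD step for $A^s$.

Finally, let $S$ be the shift and put $\theta=2^{-1/n}\le1-\frac1{2n}$. The weights of Phase I satisfy $w_{k+1}=\theta w_k$ and $\theta w_n=\frac12$. Hence
$$d_w^2(S\mathbf x,S\mathbf y)\le\theta\,d_w^2(\mathbf x,\mathbf y),\tag{4}$$
$$d_w^2(S\mathbf x,\mathbf x^\star)\le\theta\,d_w^2(\mathbf x,\mathbf x^\star)+\frac{D^2-\frac12d^2(x^n,x^\star)}n.\tag{5}$$
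Below, $w$ denotes the weights of the phase under discussion.

**Lemma 4.2.** *At the start and end of every epoch, $d_w^2(\mathbf x,\mathbf x^\star)\le3D^2$. Throughout both phases, $d_w(\mathbf x,\mathbf x^\star)\le3D$. These bounds remain true if any of the steps are replaced by the time-$\eta$ flow of $-A$, where $A$ is a convex combination of the fields $A^s$.*

*Proof.* Such flows fix $\mathbf x^\star$, so they do not increase the distance to it. By Lemma 2.1, an RGD step multiplies this distance by at most $1+L^2\eta^2/2$. The $n^2$ steps of an epoch thus multiply its square by at most $e^{1/(64n^2)}\le1+\frac1{32n}$. The first claim follows by induction from (5), since
$$\Big(1-\frac1{2n}\Big)\Big(1+\frac1{32n}\Big)3D^2+\frac{D^2}n\le3D^2.$$
This also gives the second claim in Phase I. Phase II starts with $d_1^2(\mathbf x,\mathbf x^\star)\le6D^2$, and its steps multiply this quantity by at most $e^{1/(64n)}$ in total. ∎

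The *mean-field process* replaces each step by the time-$\eta$ flow of $-\bar A$ and keeps the shifts. Expanding its squared distance from the algorithm would introduce curvature. We instead interpolate between the vector fields. The resulting variation satisfies a first-order equation with no curvature term.

**Lemma 4.3.** *Start the algorithm $\mathbf x_t$ and the mean-field process $\mathbf y_t$ from a common state, reached by the algorithm at the start of an epoch or of Phase II. For $t\le n^3$ steps within that phase,*
$$\big(\mathbb E\,d_w^2(\mathbf x_t,\mathbf y_t)\big)^{1/2}\le\frac{2D}{\sqrt n}.$$

*Proof.* All norms in this proof are $w$-norms. Put $R=3D$. For $\alpha\in[0,1]$, define $\mathbf y_t^\alpha$ by replacing the step with draw $s$ by the time-$\eta$ flow of $-A^{\alpha,s}$, where
$$A^{\alpha,s}=(1-\alpha)\bar A+\alpha A^s.$$
Then $\mathbf y_t^0=\mathbf y_t$. By Lemma 4.2, all these processes stay within distance $R$ of $\mathbf x^\star$. Lemma 2.1 and (4) give
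$$d_w(\mathbf x_t,\mathbf y_t^1)\le\tfrac12tL^2\eta^2R\le\frac R{128n}.\tag{6}$$

Let $Y=\partial_\alpha\mathbf y^\alpha$, which is initially zero. Within one step, with time variable $\lambda\in[0,\eta]$, symmetry of the connection gives
$$\frac{DY}{d\lambda}=-\nabla_YA^{\alpha,s}-B,\qquad B=A^s-\bar A.$$
The field $B$ is $2L$-Lipschitz. Along the trajectory it has norm at most $2LR$, and the trajectory has speed at most $LR$. By monotonicity,
$$\frac d{d\lambda}\|Y\|^2\le-2\langle B,Y\rangle.\tag{7}$$
In particular, $\|Y(\lambda)\|\le\|Y(0)\|+2LR\eta\le\|Y(0)\|+R/4$. Therefore
$$\Big|\frac d{d\lambda}\langle B,Y\rangle\Big|\le2L^2R\|Y\|+2LR\big(L\|Y\|+2LR\big)\le2L^2\|Y(0)\|^2+7L^2R^2.$$

Given the earlier draws, $\langle B,Y\rangle$ has mean zero at $\lambda=0$. Integrating (7) thus yields
$$\mathbb E\|Y(\eta)\|^2\le(1+2L^2\eta^2)\,\mathbb E\|Y(0)\|^2+7L^2\eta^2R^2.$$
Shifts do not increase $\|Y\|$, and $tL^2\eta^2\le1/(64n)$. After $t$ steps we therefore have
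$$\mathbb E\|Y\|^2\le\frac{7e^{1/32}R^2}{64n}\le\frac{R^2}{8n}.$$
Finally, $d_w^2(\mathbf y_t^0,\mathbf y_t^1)\le\int_0^1\|Y\|^2\,d\alpha$. Combining this with (6) proves the lemma. ∎

**Lemma 4.4.** *Every state $\mathbf x_t$ of Phase II, $0\le t\le n^3$, satisfies*
$$\big(\mathbb E\,r(\mathbf x_t)^2\big)^{1/2}\le\frac{46\,\ell D}{\sqrt n}.$$

*Proof.* We first study Phase I. Let $\Phi_\lambda$ be the flow of $-\bar A$ and put $\Delta=n^2\eta=1/(16\ell)$. A mean-field epoch is the map $S\circ\Phi_\Delta$. By (4), it is a contraction with factor $\sqrt\theta$. It has a fixed point $\mathbf z$, and $d_w^2(\mathbf z,\mathbf x^\star)\le3D^2$ by Lemma 4.2. We claim that
$$\gamma:=\|\bar A(\mathbf z)\|_w\le\frac{24\,\ell D}{\sqrt n}.\tag{8}$$

The fixed-point equation says that $z^1=o$ and that $\Phi_\Delta\mathbf z=(z^2,\dots,z^n,p)$ for some $p\in\mathcal M$. Apply (5) to $\Phi_\Delta\mathbf z$, which is no farther from $\mathbf x^\star$ than $\mathbf z$ is. This gives $d^2(p,x^\star)\le2D^2$, and so $d(o,p)\le\frac52D$.

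Let $h_i$ be the expected losses of the mixed profile $\mathbf z$. Keeping them fixed, define
$$h(y)=\sum_ih_i(y_i),\qquad\mathcal H(\mathbf y)=\frac1n\sum_kh(y^k).$$
The $w$-gradient of $\mathcal H$ is $L$-Lipschitz and equals $\bar A$ at $\mathbf z$. The curve $\Phi_\lambda\mathbf z$ has speed at most $\gamma$, and $L\Delta=1/8$. So for $\lambda\le\Delta$, both $\mathrm{grad}\,\mathcal H$ and $\bar A$ stay within $\gamma/8$ of the parallel transport of $\bar A(\mathbf z)$ along this curve. Their inner product is then at least $\gamma^2/2$. Integrating, telescoping the sum over $k$, and using convexity of $h$, we get
$$\frac{\Delta\gamma^2}2\le\mathcal H(\mathbf z)-\mathcal H(\Phi_\Delta\mathbf z)=\frac{h(o)-h(p)}n\le\frac{\|\mathrm{grad}\,h(o)\|\,d(o,p)}n.$$

Let $X$ be drawn from the mixed profile $\mathbf z$. Then $\mathbb E\,d(X,x^\star)\le d_1(\mathbf z,\mathbf x^\star)\le3D$. Since $\|F_i(o_i,X_{-i})\|\le\|F_i(X)\|+\ell\,d(o_i,X_i)$, we have
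$$\|\mathrm{grad}\,h(o)\|\le\mathbb E\big[\|F(X)\|+\ell\,d(o,X)\big]\le7\ell D.$$
Hence $\gamma^2\le560\,\ell^2D^2/n$, which proves (8).

Let $\delta_j$ be the root-mean-square $d_w$-distance between $\mathbf z$ and the state of the algorithm after $jn$ epochs. Then $\delta_0\le3D$. A block of $n$ epochs has $n^3$ steps, and its mean-field map contracts by $\theta^{n/2}=2^{-1/2}$. By Lemma 4.3,
$$\delta_{j+1}\le2^{-1/2}\delta_j+\frac{2D}{\sqrt n}.$$
At $j=\lceil\log_2n\rceil$ this gives $\delta_j\le10D/\sqrt n$. Since $r\le\|\bar A\|_w$ and $\bar A$ is $2\ell$-Lipschitz, Phase I ends with $(\mathbb E\,r^2)^{1/2}\le44\,\ell D/\sqrt n$.

In Phase II we have $\bar A=\bar F$, so $r$ does not increase along the mean-field process, by Lemma 2.1. The function $r$ is $\ell$-Lipschitz for $d_1$. A last application of Lemma 4.3 adds at most $2\ell D/\sqrt n$. ∎

**Theorem 4.5.** *Under Assumption 4.1, Algorithm 1 uses at most $n^4(\lceil\log_2n\rceil+1)$ evaluations of $F$. Its output satisfies the following bounds.*

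- *For every fixed $\tau$,*
$$\big(\mathbb E\|F(\hat x)\|^2\big)^{1/2}\le340\,\ell D\,n^{-1/4}.$$
- *If $\tau$ is uniform on $\{0,\dots,n^3-1\}$ and independent of the other draws,*
$$\big(\mathbb E\|F(\hat x)\|^2\big)^{1/2}\le270\,\ell D\,n^{-1/2}.$$

*In particular, for $0<\epsilon\le\ell D/2$, the number of evaluations needed to reach $\mathbb E\|F(\hat x)\|\le\epsilon$ is*
$$O\Big(\Big(\frac{\ell D}\epsilon\Big)^8\log\frac{\ell D}\epsilon\Big),$$
*with an absolute implied constant.*

*Proof.* There are at most $n^3(\lceil\log_2n\rceil+1)$ steps, and each uses $n$ evaluations.

Let $\mathbf x_t$, $0\le t\le n^3$, be the states of Phase II when it is run to the end. Let $m_t$ be the Fréchet mean that would be returned at time $t$. Let $r_t$, $W_t$ and $q_t$ be the corresponding quantities of Corollary 3.5. Lemma 4.2 gives $W_t\le9D^2$. Hence
$$\|F(m_t)\|\le r_t+25\sqrt{\ell q_t},\qquad q_t\le3D\,r_t.\tag{9}$$
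The first bound follows from Lemma 4.4 and Minkowski's inequality, since $46+25\sqrt{138}<340$.

For the second bound, we show that $q_t$ is paid for by a decrease of the variance. Reverse the minimizing geodesics used to define $q_t$, and let $v_i^k$ be the initial velocity of the one leaving $x_i^k$. By independence,
$$q_t=-\frac1n\sum_{i,k}\langle\bar F_i^k(\mathbf x_t),v_i^k\rangle.$$
Each action takes a gradient step on its player's loss, with the matched opponents fixed. Apply Lemma 2.2(b) to every action, with $y=(m_t)_i$ and $\beta=1/(4n)$. Since $W_{t+1}$ is at most the mean squared distance to $m_t$, and $\|F^s(\mathbf x_t)\|_1\le3\ell D$, we obtain
$$\mathbb E[W_{t+1}\mid\mathbf x_t]\le W_t-2\eta q_t+18\eta\ell D^2\Big(\beta+\frac{\eta\ell}\beta\Big)=W_t-2\eta q_t+\frac{9\eta\ell D^2}n.$$
Summing over $t<n^3$ gives
$$\mathbb E\,q_\tau\le\frac{9D^2}{2\eta n^3}+\frac{9\ell D^2}{2n}\le\frac{77\,\ell D^2}n.$$
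The second bound now follows from (9) and Lemma 4.4, since $46+25\sqrt{77}<270$. For the last claim, take $n=\lceil(270\,\ell D/\epsilon)^2\rceil$. ∎

**Remark 4.6.** The algorithm is uncoupled. Once $\ell$, $n$ and $\tau$ are agreed, each player uses only its own gradients, its own manifold and private randomness.

### 4.2 A lower bound for monotone vector fields

In Euclidean space, monotone games are solved by algorithms that use only the monotonicity and Lipschitz continuity of $F$. We show that these two properties cannot give Theorem 4.5.

Consider randomized algorithms that start with one point and access the manifold and the field through the following calls, made at points they already hold:

- evaluate $F$;
- follow the exponential map in any tangent direction;
- obtain a minimizing geodesic between two points;
- obtain a Fréchet mean of $k$ points, which counts as $k$ calls.

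Parallel transport along the geodesics obtained is free. Ties are broken by a fixed rule that depends only on the set of valid answers. The output is one of the points held. Algorithm 1 uses only such calls, applied factor by factor.

**Theorem 4.7.** *Let $p\ge2$ be an integer and let $D\ge20$. Suppose that such an algorithm makes at most $T$ calls, where*
$$T+1<\frac1{2p}\Big(\frac D{10}\Big)^{p-1}.$$
*Then there is a monotone $1$-Lipschitz field $F$ on a complete $(p+1)$-dimensional manifold, with a zero within distance $D$ of the initial point, such that the output satisfies $\|F\|=1$ with probability greater than $1/2$.*

*Proof.* We hide the zeros in a small region of a flat cylinder. Choose smooth functions $f,g$ on $[1,\infty)$ such that:

- $f(\rho)=2$ and $g(\rho)=\rho-1$ near $\rho=1$;
- $f(\rho)=\rho$ and $g(\rho)=1$ for $\rho\ge3$;
- $f(\rho)\ge\rho$ and $0\le g'\le1$ everywhere.

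For $c\in\mathbb R^p$, let $(\rho,\omega)$ be polar coordinates about $c$. Form $\mathcal M_c$ from $\{\rho\ge1\}\times S^1$ by collapsing each circle over $\{\rho=1\}$ to a point. Give it the metric
$$d\rho^2+f(\rho)^2d\omega^2+g(\rho)^2d\vartheta^2.$$
Near $\rho=1$ this is the product of a round sphere and a flat disc, so $\mathcal M_c$ is smooth, complete and without boundary. For $\rho\ge3$ it coincides with the flat cylinder $\mathbb R^p\times S^1$, whose coordinates the oracles use there. The projection $P:\mathcal M_c\to\mathbb R^p$ is $1$-Lipschitz.

The field $F=\partial_\vartheta$ is a Killing field, so $\nabla F$ is skew and $F$ is monotone. Moreover, $\|F\|=g$ and $\|\nabla F\|=g'\le1$. The initial point is $(0,0)$. If $10<\|c\|\le D$, it lies within distance $D$ of the zero set $\{\rho=1\}$.

We need two facts about the oracles.

*Minimizing geodesics.* Suppose the segment $[Px,Py]$ has length $\lambda$ and stays more than $5$ away from $c$. A flat minimizing geodesic from $x$ to $y$ has length at most $\sqrt{\lambda^2+\pi^2}$. A curve that meets $\{\rho\le3\}$ projects to a curve through a point more than $2$ away from the segment. Its length therefore exceeds $\sqrt{\lambda^2+16}$. So $x$ and $y$ have the same minimizing geodesics in $\mathcal M_c$ as in the cylinder.

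*Fréchet means.* Let $Px_1,\dots,Px_k$ have Euclidean mean $\bar y$ and variance $\sigma^2$. Suppose all the segments $[\bar y,Px_j]$ stay more than $10$ away from $c$. In both manifolds, the mean squared distance from $z$ to the $x_j$ is at least $\sigma^2+\|Pz-\bar y\|^2$. It is at most $\sigma^2+\pi^2$ when $Pz=\bar y$. All minimizers thus satisfy $\|Pz-\bar y\|\le\pi$. On that set the two objectives agree, by the first fact. So the Fréchet means agree.

Now fix the random seed and run the algorithm on the flat cylinder with $F=\partial_\vartheta$. Record the projected segment of each geodesic call, the $k$ segments of each Fréchet mean call, and the origin. This gives at most $T+1$ segments. If all of them stay more than $10$ away from $c$, then the run on $\mathcal M_c$ is identical and its output has $\|F\|=1$.

Draw $c$ uniformly from the ball of radius $D$ about the origin. Let $\kappa_p$ be the volume of the unit ball of $\mathbb R^p$. An inscribed double cone shows that $\kappa_p\ge2\kappa_{p-1}/p$. The probability that $c$ lies within distance $10$ of a given line is therefore at most
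$$\frac{2D\,\kappa_{p-1}10^{p-1}}{\kappa_pD^p}\le p\Big(\frac{10}D\Big)^{p-1}.$$
By a union bound, all the segments stay more than $10$ away from $c$ with probability greater than $1/2$. Averaging over the seed yields one fixed $c$, with $10<\|c\|\le D$, for which this holds with probability greater than $1/2$. ∎

For $\ell=1$, $D=20$ and accuracy $1/2$, monotone vector fields thus require $2^{\Omega(p)}$ calls. By Theorem 4.5 and Markov's inequality, monotone games with the same parameters require a number of gradient evaluations bounded by an absolute constant.

## 5 Concluding Remarks

Smooth monotone games on complete manifolds admit geometry-agnostic computation of pure approximate equilibria whenever an equilibrium exists. General monotone vector fields do not, in the oracle model above. The difference comes from Theorem 3.3: for independently randomizing players, Fréchet means obey the Euclidean averaging inequality up to an absolute constant.

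Three questions remain open. The first is the best exponent of $\ell D/\epsilon$, which is $1$ in Euclidean space and at most $8$ here. The second is whether the Fréchet mean can be replaced by local operations, ideally with convergence of the profiles actually played. The third is whether the purification inequality extends to constrained action sets.

## A Additional Proofs

We use the first variation formula in its one-sided form, which remains valid at cut points. Let $c$ be a smooth curve, and let $v$ be the initial velocity of any minimizing geodesic from $c(t)$ to $y$. Then the upper right derivative of $\frac12d^2(c(t),y)$ is at most $-\langle\dot c(t),v\rangle$.

**Proof of Lemma 2.1.** A variation field $Y$ of flow lines satisfies $DY/dt=-\nabla_YA$, so $\|Y\|$ is nonincreasing. The field $A$ along a flow line satisfies the same equation. Hence the speed is nonincreasing, and completeness gives existence for all $t\ge0$. The differential of $\varphi_t$ has norm at most one, so $\varphi_t$ is nonexpansive.

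Put $c(t)=\mathrm{Exp}_x(-tA(x))$. The curve $t\mapsto\varphi_{\eta-t}(c(t))$ joins $\varphi_\eta x$ to $c(\eta)$. Its velocity is the image of $\dot c(t)+A(c(t))$ under the differential of $\varphi_{\eta-t}$. This has norm at most $Lt\|A(x)\|$. Integrating over $[0,\eta]$ gives the last claim. ∎

**Proof of Lemma 2.2.** (a) Let $c$ be the geodesic. Since $(\mathrm{Hess}f)^2\preceq\ell\,\mathrm{Hess}f$,
$$\|\Gamma\,\mathrm{grad}f(y)-g\|^2\le\int_0^1\|\mathrm{Hess}f[\dot c]\|^2dt\le\ell\int_0^1\langle\mathrm{Hess}f[\dot c],\dot c\rangle\,dt=\ell\,\langle\Gamma\,\mathrm{grad}f(y)-g,v\rangle.$$

(b) Put $\xi=\beta v$, $z=\mathrm{Exp}_x\xi$ and $x_t=\mathrm{Exp}_x(-tg)$. Let $\xi_t$ be the initial velocity of a minimizing geodesic from $x_t$ to $z$. Then
$$\|\xi_t\|\le\|\xi\|+t\|g\|,\qquad\|\dot x_t+\mathrm{grad}f(x_t)\|\le\ell t\|g\|.$$
Convexity and smoothness give
$$\langle\mathrm{grad}f(x_t),\xi_t\rangle\le f(z)-f(x_t)\le\langle g,\xi\rangle+\tfrac\ell2\|\xi\|^2+t\|g\|^2.$$
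So the Lipschitz function $\frac12d^2(x_t,z)$ has upper right derivative at most
$$\langle g,\xi\rangle+\tfrac\ell2\|\xi\|^2+t\|g\|^2+\ell t\|g\|\big(\|\xi\|+t\|g\|\big).$$
Integrate over $[0,\eta]$, and use $\eta\ell\le1$ and $\ell\eta^2\|g\|\|\xi\|\le\eta\ell\|\xi\|^2+\frac14\ell\eta^3\|g\|^2$. This yields
$$d^2(x_\eta,z)\le\|\xi\|^2+2\eta\langle g,\xi\rangle+2\eta\ell\|\xi\|^2+2\eta^2\|g\|^2.$$
Finally, $d(z,y)=(1-\beta)\|v\|$, and the triangle inequality gives
$$d^2(x_\eta,y)\le\frac{d^2(x_\eta,z)}\beta+\frac{d^2(z,y)}{1-\beta}.$$
Substituting $\xi=\beta v$ proves the claim. ∎

**Proof of Lemma 2.3.** The sets of minimizing initial velocities are nonempty and compact and have closed graph, so a measurable choice exists. Fix $\xi\in T_m\mathcal M$. The quotients
$$\frac{d^2(\mathrm{Exp}_m(t\xi),X)-d^2(m,X)}{2t},\qquad0<t\le1,$$
are uniformly bounded. They have nonnegative mean because $m$ is a minimizer. Their upper limit as $t\downarrow0$ is at most $-\langle\xi,V\rangle$. The reverse Fatou lemma gives $\langle\xi,\mathbb EV\rangle\le0$. Since $\xi$ is arbitrary, $\mathbb EV=0$. ∎
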